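# Computable Uncertainty Sets for Randomized Least Squares Solvers at Every Window Width and Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sketched least squares solver can be monitored through a moving average of its squared sketched gradient norms. Pritchard and Patel bounded the error of this estimator, but their bound carries a logarithm of the window width and a scale that the solver cannot compute. For Gaussian sketches we remove both. We prove finite-sample coverage for an interval built from the sketched gradients alone, with a multiplier that is independent of the problem and of the window width. The multiplier is asymptotically optimal over a wide range of confidence levels. The proof rests on a new property of the solver: the fourth powers of the gradient norms in a window sum to an essentially deterministic order of magnitude, however ill-conditioned the problem is. For general Johnson–Lindenstrauss sketches we give an explicit computable interval and show that its dependence on the window width cannot be removed.

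**Key words.** random sketching, least squares, stopping criterion, self-normalized martingales

**AMS subject classifications.** 65F10, 60G42, 62L12

## 1. Introduction

Large least squares problems often sit inside an outer iteration, as in variational data assimilation, and the outer iteration must know how accurately they have been solved. The usual measure is the norm of the gradient. A sketched solver, however, sees only a $p$-dimensional random compression of the gradient. Its progress must therefore be estimated, and the estimate needs an error bar.

Pritchard and Patel [1] estimate the average $\rho$ of $\lambda$ consecutive squared gradient norms by the average $\tilde\rho$ of their sketched versions. Their main theorem [1, §4.2] states that $\tilde\rho-\rho$ is conditionally sub-exponential. It gives, with probability at least $1-\alpha$,

$$
|\tilde\rho-\rho|\le M^2\max\left\{\sigma\sqrt{\frac{2\log(2/\alpha)(1+\log\lambda)}{\lambda}},\ \frac{2\omega\log(2/\alpha)}{\lambda}\right\}. \tag{1.1}
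$$

Here $\sigma$ and $\omega$ describe the sketch, and $M$ is a worst-case bound on the gradient norms in the window. They treat consistent streaming systems in [2].

The logarithm in (1.1) is easily removed by iterating conditional expectations. The real obstacle is $M$. It is unknown, and $M^2$ can exceed the current squared gradient norm by the condition number of the normal equations. The algorithm in [1] therefore replaces $M^4$ by the average $\tilde\iota$ of the fourth powers of the sketched gradient norms. The supporting result [1, §4.3] bounds $|M^4-\tilde\iota|/M^4$ by $1+\epsilon$. Since $\tilde\iota=0$ also satisfies that bound, it does not establish coverage.

General self-normalized inequalities avoid $M$, but they pay for not knowing the size of the normalizer. The price is an iterated logarithm of its possible range [3, 4, 5]. With no information on that range, Chen, Qian, Rakhlin and Zhivotovskiy [6] show that the squared self-normalized sum is of order $\log\lambda$ in the worst case. Recent concentration and last-iterate bounds for randomized solvers [7, 8] involve spectral quantities or the unknown initial error, so they do not give a computable interval either.

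In this work we show that a solver with Gaussian sketches pays neither price. For every problem, starting point, window width and sketch size, with probability at least $1-\alpha$,

$$
|\tilde\rho-\rho|\le \frac{2\sqrt{L/p}+2L/p}{z_L}\sqrt{\frac{\tilde\iota}{\lambda}},
\qquad L=(1+o(1))\log\frac{\log(2p)}{\alpha}. \tag{1.2}
$$

The number $z_L$ is explicit, positive, and at least $1-2\sqrt{L/p}$. The $o(1)$ is as $\alpha\to0$, uniformly in everything else.

The main new step is Theorem 4.4, which locates the normalizer near a deterministic scale. The user never needs to know this scale. Ordinary moment bounds cannot find it, because the gradients are heavy-tailed. For example, take $p=1$, Hessian $\operatorname{diag}(1,\delta)$ and gradient $(0,1)$. As $\delta\to0$, the first coordinate of the next gradient tends to a Cauchy variable.

Section 2 lists the notation, and Section 3 gives the procedure. Section 4 proves its validity, with the main result in Theorem 4.6. Section 5 gives lower bounds, and Section 6 concludes. Appendix A analyzes a single Gaussian step.

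## 2. Notation

| Symbol | Description |
|---|---|
| $H$, $\kappa$ | $A^\top BA$, and the ratio of its largest to its smallest positive eigenvalue |
| $S_k$, $\mathcal F_k$ | I.i.d. sketches with $p$ columns, and the $\sigma$-algebra generated by $S_1,\dots,S_k$ |
| $g_k$, $\tilde g_k$ | The gradient $A^\top B(Ax_k-b)$, and its sketch $S_{k+1}^\top g_k$ |
| $\rho$, $\tilde\rho$ | Averages of $\lVert g_i\rVert^2$ and $\lVert\tilde g_i\rVert^2$ over a window of $\lambda$ iterations |
| $\iota$, $\tilde\iota$ | Averages of $\lVert g_i\rVert^4$ and $\lVert\tilde g_i\rVert^4$ over the same window |
| $Q_k$ | The orthogonal projector onto the range of $H^{1/2}S_k$ |
| $y1_I$ | The vector $y$ with the coordinates outside $I$ set to zero |
| $\psi(x)$ | $\min\{x^2,1\}$ |
| $c$ | An absolute constant that may change between occurrences |
| $X\lesssim Y$ | $X\le(2p)^cY$ |

## 3. Problem Formulation & Algorithm

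We minimize $\|Ax-b\|_B^2$, where $A$ is arbitrary and $B$ is symmetric positive definite. The solver is that of [1]:

$$
x_k=x_{k-1}-S_k(S_k^\top HS_k)^\dagger S_k^\top g_{k-1}. \tag{3.1}
$$

**Definition 3.1.** A sketch $S$ is $\mathrm{JL}(\sigma,\omega)$, with $\sigma>0$ and $\omega\ge0$, if for every unit vector $x$,

$$
\log\mathbb E e^{s(\|S^\top x\|^2-1)}\le\varphi(s):=\frac{\sigma^2s^2}{2(1-\omega|s|)}\qquad\text{whenever }\omega|s|<1 .
$$

The proof of (1.1) uses the stronger bound $\sigma^2s^2/2$ on the same range, with $\sigma^2=1/(Cp)$ in the notation of [1]. A *Gaussian sketch* has independent $N(0,1/p)$ entries. It satisfies Definition 3.1 with $\sigma^2=\omega=2/p$.

For $L>0$, put

$$
\varepsilon_L=\sigma\sqrt{2L}+\omega L .
$$

For a general sketch, let $z_L=1-\varepsilon_L$. For a Gaussian sketch, let $z_L$ instead be the root in $(0,1)$ of $z-1-\log z=2L/p$. This root is at least $\max\{1-2\sqrt{L/p},\,e^{-1-2L/p}\}$.

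**Algorithm 3.1 (Tracking and stopping).** Choose a width $\lambda$, a tolerance $\upsilon>0$, and levels $L_j\ge3$ with $z_{L_j}>0$. For $j=1,2,\dots$:

1. Take $\lambda$ steps of (3.1). Accumulate $\tilde\rho$, $\tilde\iota$, and the average $\bar x$ of the iterates whose gradients were sketched.
2. Report the interval $\tilde\rho\pm(\varepsilon_{L_j}/z_{L_j})\sqrt{\tilde\iota/\lambda}$.
3. If its upper endpoint is at most $\upsilon$, return $\bar x$.

The estimators are those of [1], and no additional products with $A$ are needed.

## 4. Validity of the Interval and Stopping Condition

We first locate the scale of the gradients in a window (Section 4.1). We then bound the tracking error one scale at a time (Section 4.2). The interval and stopping condition follow (Section 4.3).

Conditioning on the past at the start of a window simply restarts the solver. We may therefore take the window to be $0,\dots,\lambda-1$, with $g_0$ deterministic. We assume $g_0\ne0$, since otherwise all quantities vanish. Write

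$$
a_i=\|g_i\|^2,\qquad Z_i=\|S_{i+1}^\top g_i\|^2/a_i,\qquad V_l=\Big(\sum_{i<l}a_i^2\Big)^{1/2}.
$$

If $g_i=0$, define $Z_i$ using a fixed unit vector instead. The vectors $y_k=(H^\dagger)^{1/2}g_k$ satisfy

$$
y_k=(I-Q_k)y_{k-1},\qquad g_k=H^{1/2}y_k .
$$

In particular, $a_k\le\|H\|\|y_0\|^2\le\kappa a_0$. The middle quantity is the $M^2$ of (1.1).

### 4.1. Scale of the Gradients

In this subsection and in Appendix A, the sketches are Gaussian. By rotation invariance we restrict to the range of $H$ and take

$$
H=\operatorname{diag}(h_1,\dots,h_n),\qquad h_1\ge\dots\ge h_n>0 .
$$

If $n\le p$, then $g_1=0$ and $V_\lambda=a_0$ almost surely, so assume $n>p$. Given $g_0$, rescaling $S$ or $H$ does not change the gradients. We thus give $S$ standard normal entries and normalize

$$
\bar h_p=1,\qquad\text{where }\bar h_j=\sum_{i\ge j}h_i .
$$

For a fresh sketch with projector $Q$, define

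$$
a^+(y)=\|H^{1/2}(I-Q)y\|^2,\qquad D(y)=\sum_jQ_{jj}y_j^2,\qquad \pi_j=\mathbb EQ_{jj}.
$$

Changing the signs of rows of $S$ preserves its law and the diagonal of $Q$. It follows that $\mathbb EQ=\operatorname{diag}(\pi_j)$.

**One step of the solver.** The first lemma compares the next squared gradient norm with $D(y)$, including their heavy tails. It is proved in Appendix A.

**Lemma 4.1.** *There are an index $0\le r\le p$, with $h_j\gtrsim1$ for $j\le r$, and a random variable $T\ge1$ with the following properties. Put*

$$
f(x)=\mathbb E\min\{x,Tx^2\},\qquad\Psi=\min\{f,1\},\qquad\mathcal J(y)=\mathbb E\Psi(D(y)).
$$

*(a) For every $y$, $\mathbb E\psi(a^+(y))\lesssim\mathcal J(y)$.*

*(b) For every $y$, $\mathbb E\psi(a^+(y))\gtrsim\mathcal J(y1_{\{j>r\}})$.*

*(c) If $y$ is supported on $\{j>r\}$ and $y^\top Hy\le1$, then $\mathcal J(\sqrt\theta\,y)\lesssim\theta^{1/4}\mathcal J(y)$ for $0<\theta\le1$.*

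The function $\Psi$ is continuous and nondecreasing. It equals $f$ on $[0,1]$ and equals $1$ on $[1,\infty)$. Also $\psi(x)\le\Psi(x)\le x$, and $\Psi(Kx)\le K^2\Psi(x)$ for $K\ge1$. Hence $\mathcal J$ is nondecreasing in each $|y_j|$, and

$$
\mathcal J(y+y')\le16\big(\mathcal J(y)+\mathcal J(y')\big),\qquad \mathcal J(y)\le2p\sum_j\pi_jf(y_j^2). \tag{4.1}
$$

For the second bound, note that the convex function equal to $Tx^2$ for $x\le1/T$ and to $2x-1/T$ afterwards lies between $\min\{x,Tx^2\}$ and twice that. Then apply Jensen's inequality with weights $Q_{jj}/p$.

**Transfer between coordinates.** Next we compare $y_k$ with a process whose coordinates only decay. Define

$$
\bar y_{k,j}=y_{0,j}\prod_{i\le k}(1-Q_{i,jj}),\qquad D_i=\sum_jQ_{i,jj}\,\bar y_{i-1,j}^2 .
$$

Let $Q_i^\circ$ be the off-diagonal part of $Q_i$. Let $U_{k,i}=(I-Q_k)\cdots(I-Q_{i+1})$, with $U_{k,k}=I$. Induction gives $y_k=\bar y_k-\sum_{i\le k}U_{k,i}Q_i^\circ\bar y_{i-1}$. We truncate this sum and set

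$$
w_k=\sum_{i\le k}1\{D_i\le1\}\,U_{k,i}Q_i^\circ\bar y_{i-1}.
$$

**Lemma 4.2.** *For every $l$, $\ \sum_{k\le l}\mathbb E\mathcal J(w_k)\lesssim\sum_{k<l}\mathbb E\mathcal J(\bar y_k)$.*

*Proof.* For an interval $I\subset[0,1]$, define $w^I_k$ like $w_k$, with the indicators $\chi_i=1\{D_i\in I\}$. We first show that

$$
\sum_{k\le l}\sum_j\pi_j\,\mathbb E|w^I_{k,j}|^{2q}\le cp\sum_{i\le l}\mathbb E\chi_iD_i^q,\qquad q=1,2. \tag{4.2}
$$

Fix $k$ and $j$, and put $\zeta_i=U_{k,i}^\top e_j$. Then $\zeta_{i-1}=(I-Q_i)\zeta_i$, so $\sum_{i\le k}\|Q_i\zeta_i\|^2\le1$.

Multiply the rows of all sketches by independent random signs, and condition on everything except these signs. This fixes every $\bar y_i$ and $D_i$. Reveal the signs in the order $i=k,k-1,\dots,1$, and let $\mathbb E_i$ average over those of $S_i$.

The terms $d_i=\chi_i\zeta_i^\top Q_i^\circ\bar y_{i-1}$ sum to $w^I_{k,j}$. They are martingale differences, each quadratic in the new signs. Since $Q_{ab}^2\le Q_{aa}Q_{bb}$,

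$$
\mathbb E_id_i^2\le2\chi_iD_i\sum_aQ_{i,aa}\zeta_{i,a}^2=2\chi_iD_i\,\mathbb E_i\|Q_i\zeta_i\|^2 .
$$

Bonami's inequality [9] gives $\mathbb E_id_i^4\le81(\mathbb E_id_i^2)^2\le324\,\chi_iD_i^2\,\mathbb E_i\|Q_i\zeta_i\|^2$.

We use two standard martingale inequalities [10], the second for $Y_i\ge0$:

$$
\mathbb E\Big(\sum d_i\Big)^4\le c\,\mathbb E\Big(\sum\mathbb E_id_i^2\Big)^2+c\sum\mathbb Ed_i^4,
\qquad
\mathbb E\Big(\sum\mathbb E_iY_i\Big)^2\le4\,\mathbb E\Big(\sum Y_i\Big)^2 .
$$

Take $Y_i=\chi_iD_i\|Q_i\zeta_i\|^2$. By Cauchy–Schwarz, $(\sum Y_i)^2\le\sum\chi_iD_i^2\|Q_i\zeta_i\|^2$. Thus, for both values of $q$,

$$
\mathbb E|w^I_{k,j}|^{2q}\le c\sum_{i\le k}\mathbb E\big[\chi_iD_i^q\,\|Q_iU_{k,i}^\top e_j\|^2\big].
$$

Now

$$
\sum_j\pi_j\|Q_iU_{k,i}^\top e_j\|^2=\mathbb E\big[\|Q_{k+1}U_{k,i}Q_i\|_F^2\,\big|\,\mathcal F_k\big].
$$

By Pythagoras, $\sum_{k\ge i}\|Q_{k+1}U_{k,i}Q_i\|_F^2\le\|Q_i\|_F^2=p$. This proves (4.2).

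For a fixed value of $T$, split $w=w'+w''$ according to the intervals $[0,1/T]$ and $(1/T,1]$. Coordinatewise,

$$
\min\{w^2,Tw^4\}\le16T(w')^4+4(w'')^2 .
$$

Apply (4.2) to each term, average over $T$, and use (4.1). The result is

$$
\sum_{k\le l}\mathbb E\mathcal J(w_k)\lesssim\sum_{i\le l}\mathbb E\big[f(D_i)1\{D_i\le1\}\big]\le\sum_{i\le l}\mathbb E\mathcal J(\bar y_{i-1}).\qquad\square
$$

**Persistence of a coordinate.** For a lower bound, we must exclude the possibility that these transfers cancel a coordinate before it has had time to decay.

**Lemma 4.3.** *If $0<\eta\le1$ and $k\pi_j\le\eta^4$, then $\mathbb P(|y_{k,j}|<\eta|y_{0,j}|)\le c\eta$.*

*Proof.* We may assume $y_{0,j}\ne0$ and $\eta\le1/4$. Let $X_i=H^{1/2}S_i$, and let $X_i^-$ be $X_i$ with row $j$ set to zero. Starting from $y_0^-=y_0-y_{0,j}e_j$, let $y_i^-=y_{i-1}^--X_i^-u_i$ be the projection of $y_{i-1}^-$ onto the orthogonal complement of the range of $X_i^-$. The coefficients $u_i$ do not depend on row $j$ of any sketch.

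Given the other rows, the variables $\xi_i=e_j^\top X_iu_i$ are therefore independent centered Gaussians. Let $\varsigma^2$ be the sum of their conditional variances, and let $\varrho=\max\{\varsigma,|y_{0,j}|\}$.

We have $X_i^\top y_i^-=0$ and $X_i^-u_i=X_iu_i-\xi_ie_j$. These give

$$
y_i-y_i^-=(I-Q_i)(y_{i-1}-y_{i-1}^--\xi_ie_j).
$$

With $\zeta_i=U_{k,i}^\top e_j$ and $\tau_i=e_j^\top\zeta_i$, we obtain $y_{k,j}=\tau_0y_{0,j}-\sum_{i\le k}\tau_{i-1}\xi_i$. Equivalently,

$$
y_{k,j}-\Big(y_{0,j}-\sum_i\xi_i\Big)=(\tau_0-1)y_{0,j}+\sum_i(\tau_i-\tau_{i-1})\xi_i+\sum_i(1-\tau_i)\xi_i. \tag{4.3}
$$

Let $\Lambda=\sum_{i\le k}Q_{i,jj}$, so that $\mathbb E\Lambda\le\eta^4$. The decomposition $\zeta_{i-1}-e_j=(I-Q_i)(\zeta_i-e_j)-Q_ie_j$ is orthogonal, which gives $(1-\tau_i)^2\le\Lambda$. Also $(\tau_i-\tau_{i-1})^2=(e_j^\top Q_i\zeta_i)^2\le Q_{i,jj}$.

After division by $\varrho$, each of the three terms on the right of (4.3) has expected absolute value at most $\eta^2$. For the first two, use Cauchy–Schwarz. For the third, the summands are conditionally orthogonal, because $\tau_i$ depends only on $S_{i+1},\dots,S_k$. Hence (4.3) exceeds $\eta\varrho$ in absolute value with probability at most $3\eta$.

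It remains to bound $\mathbb P(|y_{0,j}-\varsigma\gamma|\le2\eta\varrho)$ for a standard normal $\gamma$. If $\varsigma\ge|y_{0,j}|$, it is at most $4\eta$. If $\varsigma=0$, it is zero. Otherwise, with $t=|y_{0,j}|/\varsigma$, it is at most $4\eta te^{-t^2/8}\le c\eta$. $\square$

**A deterministic scale.** The three lemmas combine to give the following.

**Theorem 4.4.** *For Gaussian sketches and any $H$, $g_0\ne0$ and $\lambda$, there is a deterministic $v>0$ such that*

$$
\mathbb P\big(V_\lambda\notin[v/K,\,Kv]\big)\le(2p)^cK^{-1/36}\qquad\text{for all }K\ge1 .
$$

*Proof.* If $n\le p$ or $\lambda=1$, take $v=a_0$. Otherwise define

$$
I_k(\beta)=\{j>r:k\pi_j\le\beta\},\qquad F_\beta(t)=\sum_{k=0}^{\lambda-2}\mathcal J\big(t^{-1/2}y_01_{I_k(\beta)}\big).
$$

For an integer $m\ge1$ we have $I_k(m\beta)\subset I_{\lfloor k/m\rfloor}(\beta)$. This inclusion and Lemma 4.1(c) give

$$
F_{m\beta}\le mF_\beta,\qquad F_1(Kt)\lesssim K^{-1/4}F_1(t)\quad\text{for }t\ge a_0 . \tag{4.4}
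$$

The function $F_1$ is continuous and decreases to zero. Set

$$
v=\min\{t\ge a_0:F_1(t)\le1\}.
$$

The quantities $v$, $a_0$ and $V_\lambda$ all scale quadratically with $y_0$.

*Upper tail.* Rescale $y_0$ so that $Kv=1$. Then $a_0\le1/K$ and $F_1(1)\lesssim K^{-1/4}$. Put $\Sigma=\sum_{k\le\lambda-2}\mathbb E\mathcal J(\bar y_k)$.

The probability that $D_i>1$ for some $i\le\lambda-2$ is at most $\Sigma$. Outside this event, $y_k=\bar y_k-w_k$ for $k\le\lambda-2$. Markov's inequality, Lemma 4.1(a), (4.1) and Lemma 4.2 now give

$$
\mathbb P\Big(\sum_{k=1}^{\lambda-1}a_k^2>1\Big)\lesssim\Sigma+\sum_{k\le\lambda-2}\mathbb E\mathcal J(\bar y_k-w_k)\lesssim\Sigma .
$$

To bound $\Sigma$, use (4.1) to separate the coordinates $j\le r$ from the others. Since $\Psi(x)\le x$ and $\sum_kQ_{k+1,jj}\bar y_{k,j}^2\le y_{0,j}^2$, the first group contributes at most $\sum_{j\le r}y_{0,j}^2\lesssim a_0$.

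For the second group, fix $k$. Divide the coordinates into bands $J_0=I_k(1)$ and $J_l=I_k(2^l)\setminus I_k(2^{l-1})$ for $l\ge1$. For a fresh projector $Q$, write

$$
x_l=D(y_01_{J_l}),\qquad D(\bar y_k1_{J_l})=\mu_lx_l,\qquad 0\le\mu_l\le1,
$$

with $\mu_l=0$ if $x_l=0$. Because $\mathbb E\bar y_{k,j}^2\le e^{-k\pi_j}y_{0,j}^2$, we have $\mathbb E[\mu_l\mid Q]\le e^{1-2^{l-1}}$. Since $\sum_l\mu_lx_l\le2\max_l2^l\mu_lx_l$,

$$
\Psi\Big(\sum_l\mu_lx_l\Big)\le4\sum_l\Big[\Psi(2^{-8l}x_l)+4^l\,1\{\mu_l>2^{-9l}\}\,\Psi(x_l)\Big].
$$

By Lemma 4.1(c) and Markov's inequality conditional on $Q$, the $l$th bracket has expectation $\lesssim4^{-l}\mathcal J(y_01_{J_l})$. Summing over $k$ and using (4.4),

$$
\Sigma\lesssim a_0+\sum_l4^{-l}F_{2^l}(1)\le a_0+2F_1(1)\lesssim K^{-1/4}.
$$

Thus $\mathbb P(V_\lambda>\sqrt2Kv)\lesssim K^{-1/4}$, which suffices.

*Lower tail.* Now rescale so that $v/K=1$. If $a_0\ge1$, then $V_\lambda\ge1$ surely. Otherwise $v>a_0$, so $F_1(v)=1$, and (4.4) gives $F_1(1)\gtrsim K^{1/4}$. Put $\eta=K^{-1/36}$. By (4.4) again, $F_{\eta^4}(1)\gtrsim\eta^4K^{1/4}$.

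For a projector $Q$ independent of the trajectory, put $x_k=D(y_01_{I_k(\eta^4)})$. Call the pair $(k,Q)$ *bad* if the coordinates with $|y_{k,j}|<\eta|y_{0,j}|$ contribute more than half of $x_k$. By Lemma 4.3 and Markov's inequality, each fixed pair is bad with probability at most $c\eta$.

Apply Markov's inequality once more. With probability at least $1-c\eta$ over the trajectory, bad pairs contribute at most half of

$$
\sum_k\mathbb E_Q\Psi(x_k)=F_{\eta^4}(1).
$$

Every other pair satisfies $\Psi(D(y_k1_{\{j>r\}}))\ge\eta^4\Psi(x_k)/4$. On this event, Lemma 4.1(b) gives

$$
\Gamma:=\sum_{k=0}^{\lambda-2}\mathbb E[\psi(a_{k+1})\mid\mathcal F_k]\gtrsim\eta^8K^{1/4}=K^{1/36}.
$$

Finally, $e^{-x}\le1-x/2$ on $[0,1]$, so $\mathbb E\exp\big(\Gamma/2-\sum_k\psi(a_{k+1})\big)\le1$. It follows that $\mathbb P(V_\lambda<1,\ \Gamma\ge t)\le e^{1-t/2}\le2/t$ for every $t>0$. Hence $\mathbb P(V_\lambda<1)\lesssim K^{-1/36}$. $\square$

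### 4.2. Tail Bound for the Tracking Error

We return to general sketches. The next lemma treats one guess $u$ for $V_l$. Combining a geometric grid of guesses is the standard peeling device [4, 5].

**Lemma 4.5.** *Let $L\ge3$ and $u>0$, and let $\tau$ be a stopping time. Outside an event of probability at most $3e^{2-L}\mathbb P(\tau<\lambda)$,*

$$
\Big|\sum_{\tau\le i<l}a_i(Z_i-1)\Big|\le e^{-1/L}\varepsilon_Lu,\qquad\sum_{\tau\le i<l}a_i^2(Z_i-z_L)\ge0
$$

*for all $l\in(\tau,\lambda]$ such that $V_l\le u$ and $V_l^2-V_\tau^2\ge(1-2/L)u^2$.*

*Proof.* The weights $\beta_i=(a_i/u)1\{\tau\le i,\ V_{i+1}\le u\}$ are $\mathcal F_i$-measurable, and $\sum\beta_i^2\le1$.

Put $s_1=(\omega+\sigma/\sqrt{2(L-2)})^{-1}$, so that $\varphi(s_1)+L-2=s_1\varepsilon_{L-2}$. The same calculation at level $L$ gives $s_2>0$ with

$$
\mathbb E[e^{s_2(z_L-Z_i)}\mid\mathcal F_i]\le e^{-L}.
$$

For Gaussian sketches, the chi-squared Laplace transform gives this inequality with $s_2=\frac p2(1/z_L-1)$.

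We have $\varphi(\beta s)\le\beta^2\varphi(s)$ for $0\le\beta\le1$. Together with Jensen's inequality, this shows that the three processes

$$
\exp\sum_{i<l}\big[\pm s_1\beta_i(Z_i-1)-\beta_i^2\varphi(s_1)\big],\qquad\exp\sum_{i<l}\beta_i^2\big[s_2(z_L-Z_i)+L\big]
$$

are nonnegative supermartingales. Each equals one at time $\tau$. By Ville's maximal inequality, all three stay below $e^{L-2}$ up to time $\lambda$, outside an event of the stated probability.

The first conclusion follows because $\varepsilon_{L-2}\le e^{-1/L}\varepsilon_L$. The second follows because $L\sum_{i<l}\beta_i^2\ge L-2$. $\square$

**Theorem 4.6 (Main theorem).** *Let $A$, $B$, $b$, $x_0$ and $\lambda$ be arbitrary, and let $L\ge3$. Conditionally on the past at the start of a window of width $\lambda$, with probability at least $1-45NL^2e^{-L}$,*

$$
|\tilde\rho-\rho|\le\varepsilon_L\sqrt{\iota/\lambda}\qquad\text{and}\qquad z_L\sqrt\iota\le\sqrt{\tilde\iota}, \tag{4.5}
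$$

*in each of the following cases.*

*(a) The sketches are Gaussian, and $N=c_0\log(2p)$ for an absolute constant $c_0\ge2$.*

*(b) The sketches are $\mathrm{JL}(\sigma,\omega)$, and $N=\min\{\lambda,\log(e\lambda\kappa)\}$. In this case (4.5) holds simultaneously for all shorter windows with the same first iterate.*

*Proof.* It suffices to prove, for $l=\lambda$ in (a) and for all $l\le\lambda$ in (b), that

$$
\Big|\sum_{i<l}a_i(Z_i-1)\Big|\le\varepsilon_LV_l,\qquad\sum_{i<l}a_i^2Z_i\ge z_LV_l^2. \tag{4.6}
$$

Indeed, $V_\lambda^2=\lambda\iota$, and Cauchy–Schwarz gives $\sum_{i<\lambda}a_i^2Z_i\le V_\lambda\sqrt{\lambda\tilde\iota}$. Let $\theta=e^{1/(2L)}$, and use the grid $u_j=a_0\theta^j$ for $j\ge0$.

(a) By Theorem 4.4, we can choose $K$ with $\log K\le c(L+\log(2p))$ so that $V_\lambda\in[v/K,Kv]$ except with probability $e^{-L}$. Apply Lemma 4.5 with $\tau=0$ at each grid point in $[v/K,\theta Kv]$. There are at most $4L\log K+2\le cL^2\log(2p)$ such points. The one with $u_j/\theta<V_\lambda\le u_j$ gives (4.6), because $\theta^{-2}\ge1-2/L$.

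(b) Let $\tau_j$ be the first $i$ with $u_j/(3L\theta)<V_{i+1}\le u_j$. For each $i$, at most $2L\log(3L)+2\le2L^2$ indices $j$ have $\tau_j=i$. Since also $V_\lambda\le\sqrt\lambda\,\kappa a_0$, at most $2L^2N$ indices have $\tau_j<\lambda$. Lemma 4.5 therefore holds for all pairs $(u_j,\tau_j)$ outside an event of probability at most

$$
6e^2NL^2e^{-L}\le45NL^2e^{-L}.
$$

We prove (4.6) by induction on $l$, the case $l=0$ being trivial. Choose $j$ with $u_j/\theta<V_l\le u_j$. Then $\tau_j<l$ and $V_{\tau_j}\le V_l/(3L)$, so

$$
V_l^2-V_{\tau_j}^2\ge e^{-1/L}\Big(1-\frac1{9L^2}\Big)u_j^2\ge\Big(1-\frac2L\Big)u_j^2 .
$$

Add the conclusions of Lemma 4.5 to (4.6) at index $\tau_j$. Since $1/(3L)+e^{-1/(2L)}\le1$, this gives (4.6) at $l$. $\square$

### 4.3. The Interval and Stopping Condition

Combining the two inequalities in (4.5) eliminates the unobserved quantity $\iota$.

**Corollary 4.7.** *Let $0<\alpha<1$, and let $L\ge3$ solve $45NL^2e^{-L}=\alpha$. Suppose $z_L>0$, which always holds for Gaussian sketches. Then*

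$$
\tilde\rho\pm\frac{\varepsilon_L}{z_L}\sqrt{\frac{\tilde\iota}{\lambda}}
$$

*contains $\rho$ with conditional probability at least $1-\alpha$.*

Here $L=(1+o(1))\log(N/\alpha)$ as $N/\alpha\to\infty$, so case (a) gives (1.2). In case (b), any upper bound for $N$ may be used. The choice $N=\lambda$ needs no knowledge of $A$.

Compare this with (1.1) when $\omega\sqrt L\le\sigma$ and $z_L\ge1/2$. The unknown $M^2$ has become the observed $\sqrt{\tilde\iota}$. The product $\log(2/\alpha)(1+\log\lambda)$ has become, to leading order, the sum $\log(1/\alpha)+\log N$. For Gaussian sketches, $N$ depends only on $p$.

**Corollary 4.8.** *Suppose $\sum_j45NL_j^2e^{-L_j}\le\alpha$ in Algorithm 3.1. With probability at least $1-\alpha$, every reported interval covers its target, and any returned point satisfies $\|A^\top B(A\bar x-b)\|^2\le\upsilon$. For Gaussian sketches and $L_j=O(\log(j+1))$, the algorithm stops almost surely.*

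*Proof.* Coverage follows from a union bound. The gradient is affine, so its squared norm at $\bar x$ is at most $\rho$.

For Gaussian sketches, $\mathbb EQ$ is positive definite on the range of $H$. Thus $\mathbb E\tilde\rho$ decays geometrically in $j$, while $\varepsilon_{L_j}/z_{L_j}$ grows at most polynomially. Since $\sqrt{\tilde\iota/\lambda}\le\tilde\rho$, the expected upper endpoint tends to zero. The probability of never stopping is therefore zero. $\square$

## 5. Worst-Case Examples

We ask two questions: whether the Gaussian multiplier can be reduced, and whether the Johnson–Lindenstrauss property alone could give a multiplier independent of $\lambda$.

### 5.1. Gaussian Sketches

If $\operatorname{rank}A\le p$, the solver finishes in one step. For every $\lambda$, we then have

$$
\frac{\rho-\tilde\rho}{\sqrt{\tilde\iota/\lambda}}=\frac1{Z_0}-1,\qquad Z_0\sim\chi_p^2/p .
$$

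Any multiplier valid for all problems is therefore at least $1/q_\alpha-1$, where $q_\alpha$ is the $\alpha$-quantile of $Z_0$.

Let $\alpha\to0$ with $\log(1/\alpha)=o(p)$. Moderate deviations for chi-squared variables give

$$
1/q_\alpha-1=(2+o(1))\sqrt{\log(1/\alpha)/p}.
$$

If also $\log\log p=o(\log(1/\alpha))$, the multiplier in (1.2) has the same asymptotic value. It is then optimal, including its leading constant.

### 5.2. General Sketches

With $\omega=0$, Theorem 4.6(b) gives the multiplier $\varepsilon_L/(1-\varepsilon_L)$ with failure probability at most $45\lambda L^2e^{-L}$. The next result shows that the solver (3.1), with i.i.d. sketches, attains this multiplier with probability about $\lambda e^{-L}$ when that number is small.

**Theorem 5.1.** *Let $\sigma,L,\delta>0$ with $\varepsilon=\sigma\sqrt{2L}<1$, and let $\lambda\ge1$. There are a least squares problem and i.i.d. $\mathrm{JL}(\sigma,0)$ sketches for which*

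$$
\mathbb P\left(\rho-\tilde\rho>\Big(\frac{\varepsilon}{1-\varepsilon}-\delta\Big)\sqrt{\tilde\iota/\lambda}\right)\ge1-(1+e^{-L})^{-\lambda}-\delta .
$$

*Proof.* Let $\beta$ be a large integer. Index the coordinates by words $w$ of length at most $\lambda$ over an alphabet of $\beta$ letters. For a letter $\ell$, let $\Pi_\ell$ be the orthogonal projector onto

$$
\operatorname{span}\{e_w+\sqrt\beta\,e_{w\ell}:\ |w|<\lambda,\ w\text{ does not contain }\ell\}.
$$

These vectors have disjoint supports. For a unit vector $x$ and a uniform letter $\ell$,

$$
\mathbb E\|\Pi_\ell x\|^2\le\frac2\beta+2\,\mathbb E\sum_wx_{w\ell}^2\le\frac4\beta .
$$

Put $q=1/(1+e^L)$. With probability $q$, set $Y=1-\varepsilon$ and $R=YI$. Otherwise set $Y=1+q\varepsilon/(1-q)$ and $R=Y(I-\Pi_\ell)$, with $\ell$ uniform. Define

$$
\Omega=(\mathbb ER)^{-1/2},\qquad S=\Omega R^{1/2}.
$$

Then $\|\Omega-I\|\to0$ as $\beta\to\infty$.

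The Kearns–Saul inequality [11] says that a centered Bernoulli$(q)$ variable is sub-Gaussian with variance proxy $(1-2q)/(2\log((1-q)/q))$. Hence $Y-1$ has variance proxy

$$
\sigma^2\frac{1-2q}{(1-q)^2}<\sigma^2 .
$$

Uniformly over unit vectors $x$, the difference $\|S^\top x\|^2-Y$ is centered, bounded, and tends to zero in $L^1$. Its sub-Gaussian constant therefore tends to zero. Sub-Gaussian constants are subadditive, so $S$ is $\mathrm{JL}(\sigma,0)$ for large $\beta$.

Take $A=\operatorname{diag}(\beta^{|w|/2})\,\Omega^{-1}$, $B=I$, $b=0$ and $Ax_0=e_\emptyset$. A sketch of the first kind solves the problem exactly. A sketch of the second kind projects $Ax_k$ orthogonally onto the span of the vectors $e_w+e_{w\ell}$, with $w$ as above.

With probability tending to one, the letters drawn in the window are distinct. Until the problem is solved, $Ax_k$ is then $2^{-k}\sum_we_w$, summed over all subsequences $w$ of the first $k$ letters. Consequently,

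$$
\|\Omega g_k\|^2=\big((1+\beta)/4\big)^k .
$$

Suppose $S_{k+1}$, with $k<\lambda$, is the earliest sketch of the first kind. Then $\|\tilde g_k\|^2=(1-\varepsilon)\|\Omega g_k\|^2$. Earlier terms are negligible as $\beta\to\infty$, and later terms vanish. Thus $(\rho-\tilde\rho)/\sqrt{\tilde\iota/\lambda}\to\varepsilon/(1-\varepsilon)$. Such a $k$ exists with probability $1-(1-q)^\lambda=1-(1+e^{-L})^{-\lambda}$. $\square$

These sketches are large and artificial. Their role is to show what can be deduced from $\sigma$ and $\omega$ alone.

Let $\varepsilon\uparrow1$ in Theorem 5.1. Every interval $\tilde\rho\pm C\sqrt{\tilde\iota/\lambda}$ with a finite multiplier $C=C(\sigma,\omega,\lambda,\alpha)$ then has worst-case coverage at most

$$
\big(1+e^{-1/(2\sigma^2)}\big)^{-\lambda}.
$$

This tends to zero as $\lambda$ grows. It applies in particular to the plug-in interval of [1]. Theorem 4.6(a) therefore cannot follow from the Johnson–Lindenstrauss property alone.

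## 6. Conclusions

For Gaussian sketches, the moving average of [1] has a valid computable interval whose multiplier depends only on the sketch size and the confidence level. For general Johnson–Lindenstrauss sketches, an additive $\log\lambda$ in the level $L$ is sufficient and, to leading order, necessary.

We have not evaluated $c_0$, which enters $L$ essentially through its logarithm. The constants in Theorem 4.6(b) are explicit and also apply to Gaussian sketches, although they are conservative for small $p$. We do not know whether the remaining $\log\log p$ in $L$ is needed.

## Appendix A. Details for One Gaussian Step

We prove Lemma 4.1 under the normalization of Section 4.1. Fix $y$, and write

$$
g=H^{1/2}y,\qquad g^+=H^{1/2}(I-Q)y,\qquad a^+=\|g^+\|^2,\qquad \Delta=\|Qy\|^2,\qquad D=D(y).
$$

The symbols $\gamma_j$ denote independent standard normal variables.

### A.1. Preliminaries

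For nonnegative random variables, write $X\prec Y$ if $\mathbb E\psi(tX)\lesssim\mathbb E\psi(tY)$ for all $t>0$. This relation is transitive, may be verified conditionally, and survives multiplication of both sides by an independent factor. A sum of at most $p+1$ variables, each $\prec Y$, is $\prec Y$. We also use two rules.

- **(R1)** If $\mathbb E[W^2\mid X]\lesssim1$, then $WX\prec X$. This follows from $\psi(wx)\le\max\{1,w^2\}\psi(x)$.
- **(R2)** If $\mathbb P(X>t)\lesssim\mathbb P(CY\ge t)$ for all $t>0$ and some $C\lesssim1$, then $X\prec Y$. This follows by integrating tails.

Over random row signs, $\Delta$ has mean $D$ and second moment at most $3D^2$. By (R1) and the Paley–Zygmund inequality,

$$
\Delta\prec D\prec\Delta. \tag{A.1}
$$

By Gram–Schmidt, $g^+$ can be computed one column $s$ of $S$ at a time, in any order. Start from $(u,G)=(g,H)$ and update

$$
u\leftarrow u-\frac{Gs\,s^\top u}{s^\top Gs},\qquad G\leftarrow G-\frac{Gss^\top G}{s^\top Gs}. \tag{A.2}
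$$

Before the last column is processed, $H-G$ is positive semidefinite of rank $p-1$. Eigenvalue interlacing thus gives the stochastic ordering

$$
1/[(S^\top HS)^{-1}]_{pp}=s^\top Gs\ \ge_{\rm st}\ \sum_{j\ge p}h_j\gamma_j^2. \tag{A.3}
$$

This holds for any positive definite matrix of order at least $p$ in place of $H$.

If $h_p\le1/10$, the Laplace transform of the last sum at $t$ is at most $(1+t/5)^{-5}$. Its negative fourth moment is then bounded by an absolute constant. Since $\Delta\le\|S^\top g\|^2\operatorname{tr}(S^\top HS)^{-1}$, there is an absolute $c_1\ge2$ with

$$
(\mathbb E\Delta^2)^{1/2}\le c_1p^2\|g\|^2\qquad\text{whenever }h_p\le1/10. \tag{A.4}
$$

Let $h_*=1/(8c_1p^2)$, and let $r$ be the number of $j\le p$ with $h_j>h_*$. For $j\le r$ we have $h_j\gtrsim\bar h_j\ge1$. If $r<p$, then (A.4) applies and $\bar h_{r+1}\le2$.

Put $j_1=\max\{1,p-3\}$. Let $\Phi\in[1,\bar h_1]$ be independent of everything else, with

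$$
\mathbb P(\Phi\ge t)=\Theta(t):=\frac1t\prod_{j=j_1}^{p-1}\min\{1,\bar h_j/t\}^{1/2},\qquad1\le t\le\bar h_1 .
$$

As $t\Theta(t)$ is nonincreasing, we may define $T\in[1,\bar h_1]$ by $\mathbb P(T\ge t)=t\Theta(t)$. For $0<x\le1$, put $m(x)=\int_1^{1/x}\mathbb P(T\ge t)\,dt$. Then

$$
f(x)=x^2(1+m(x)),\qquad\mathbb E\psi(x\Phi)=x^2(1+2m(x)).
$$

Consequently, for all $x\ge0$,

$$
\Psi(x)\le\mathbb E\psi(x\Phi)\le2\Psi(x). \tag{A.5}
$$

### A.2. Proof of Lemma 4.1(a)

By (A.5), it suffices to prove $a^+\prec\Phi D$. Adjoin an independent Gaussian column $s$ to $S$. Then $a^+\prec(s^\top g^+)^2$.

Realize $(S,s)$ as $S_+O$, where $S_+$ is Gaussian and $O$ is an independent Haar orthogonal matrix with last column $\theta$. Condition on $S_+$. Write $H^{1/2}S_+=UW^{1/2}$, where $U$ has orthonormal columns. Work in an eigenbasis of $W$, with eigenvalues $\mu_1\ge\dots\ge\mu_{p+1}>0$. Put

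$$
u=U^\top y,\qquad d=\Big(\sum_j\theta_j^2/\mu_j\Big)^{-1},\qquad\phi=\sqrt d\,W^{-1/2}\theta .
$$

Then $\phi$ is a unit vector and $Q=U(I-\phi\phi^\top)U^\top$. Hence

$$
\Delta=\|u\|^2-(\phi^\top u)^2,\qquad(s^\top g^+)^2=d\,(\phi^\top u)^2\le d\|u\|^2 .
$$

Define

$$
\xi=\max\Big\{1,\max_{j\le p}\mu_j/\bar h_j\Big\},\qquad\varrho=\sqrt{\mu_{p+1}/\mu_p},\qquad\beta=1-\phi_{p+1}^2 .
$$

*Step 1: $d\prec\xi\Phi\beta$, conditionally on $S_+$.* The event $d>\xi t$ requires $t<\bar h_1$. It also requires $\theta_{p+1}^2<\varrho^2/t$, and $\theta_j^2<\bar h_j/t$ for $j\le p$.

For a set of at most five coordinates, the probability that $|\theta_j|\le t_j$ for all of them is $\lesssim\prod_j\min\{1,t_j\}$. To see this, multiply $\theta$ by an independent $\chi_{p+1}$ variable. The product is standard Gaussian, and the factor is at most $\sqrt{2(p+1)}$ with probability at least $1/2$. Using the coordinates $j_1,\dots,p+1$ gives

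$$
\mathbb P(d>\xi t)\lesssim
\begin{cases}\min\{1,\varrho/\sqrt t\},&t\le1,\\ \varrho\,\Theta(t),&1\le t\le\bar h_1.\end{cases}
$$

On the other hand, $\beta\ge(1+\varrho^{-2}\theta_{p+1}^2/\theta_p^2)^{-1}$, and $\theta_{p+1}/\theta_p$ is standard Cauchy. Thus

$$
\mathbb P(2\beta\ge t)\ge\tfrac12\min\{1,\varrho/\sqrt t\}\qquad\text{for }t\le1 .
$$

These bounds give $\mathbb P(d>\xi t)\lesssim\mathbb P(2\Phi\beta\ge t)$ for all $t$, and (R2) applies.

*Step 2: $\beta\|u\|^2\prec\Delta$, conditionally on $S_+$.* Lagrange's identity gives $\Delta\ge\sum_{j\le p}(\phi_ju_{p+1}-\phi_{p+1}u_j)^2$. For at least one of the two equally likely signs of $\theta_{p+1}$, this is at least

$$
\beta u_{p+1}^2+\phi_{p+1}^2\sum_{j\le p}u_j^2 .
$$

Moreover $\phi_{p+1}^2\ge\theta_{p+1}^2$, which is at least $1/(p+1)$ with probability at least $1/(p+1)$. By (R2), both $\beta u_{p+1}^2$ and $\sum_{j\le p}u_j^2$ are $\prec\Delta$. Their sum bounds $\beta\|u\|^2$.

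*Step 3: removing $\xi$.* Steps 1 and 2 give $a^+\prec\Phi\xi\Delta$. By interlacing, $\xi\le1+\sum_{j\le p}\xi_j$, where

$$
\xi_j=\sum_{i\ge j}\frac{h_i}{\bar h_j}\,\|\text{row }i\text{ of }(S,s)\|^2 .
$$

Each $\xi_j$ is unchanged by row signs, so $\xi_j\Delta\prec\xi_jD$ as in (A.1). Also

$$
\psi(t\xi_jD)\lesssim e^{\xi_j/(4p)}\psi(tD).
$$

Weighting the Gaussian law by $e^{\xi_j/(4p)}$ gives a measure of total mass at most $e$. After normalization, the effect is to multiply the variance of each row by a factor in $[1,2]$. Such a rescaling increases $S^\top HS$, so it multiplies each $Q_{ii}$ by at most two. Hence $\xi_jD\prec D$, and therefore $a^+\prec\Phi D$. $\square$

### A.3. Proof of Lemma 4.1(b)

Let $y'$ be $y$ with its first $r$ signs reversed. Then $a^+(y')$ and $a^+(y)$ have the same law, and

$$
a^+\big((y+y')/2\big)\le\max\{a^+(y),a^+(y')\}.
$$

We may therefore assume that $y$ is supported on $\{j>r\}$. Define

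$$
R=\|g\|^2\quad\text{if }r<p,\qquad R=\frac{(\sum_jg_j\gamma_j)^2}{\sum_{j\ge p}h_j\gamma_j^2}\quad\text{if }r=p .
$$

We show that $D\prec R$ and $\Phi R\prec a^+$. By (A.5), this proves the claim.

*Step 1: $D\prec R$.* By (A.1), it suffices to treat $\Delta$. If $r<p$, use (A.4) and (R1).

Suppose $r=p$, and put $H_t=H-gg^\top/t$. Then $\Delta>t$ exactly when $S^\top H_tS$ has a negative eigenvalue. If this has positive probability, $H_t$ has one negative eigenvalue $-\delta$ and positive eigenvalues $h'_1\ge\dots\ge h'_{n-1}$. As $g$ vanishes on the first $p$ coordinates, $h'_j=h_j$ for $j\le p$.

In an eigenbasis of $H_t$, the event $\Delta>t$ reads

$$
\delta\,s_0^\top(S'^\top H'S')^{-1}s_0>1,
$$

where $H'=\operatorname{diag}(h'_j)$, and $s_0$ and $S'$ are independent and Gaussian. Rotation invariance and (A.3) give

$$
\mathbb P(\Delta>t)\le\mathbb P\Big(\sum_{j\ge p}h'_j\gamma_j^2<K\delta\Big),
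$$

where $K=\max\{1,\chi_p^2\}$ is independent of the $\gamma_j$.

For fixed $K\ge1$, both $H_t-H_{t/K}$ and $KH_t-H_{t/K}$ are positive semidefinite. On the coordinates $j\ge p$, the ordered eigenvalues of $H_{t/K}$ are therefore at most $h'_p,\dots,h'_{n-1},-K\delta$. It follows that

$$
\mathbb P(KR>t)\ge\mathbb P\Big(\sum_{j\ge p}h'_j\gamma_j^2<K\delta\gamma_0^2\Big)\ge\mathbb P(\gamma_0^2\ge1)\,\mathbb P(\Delta>t).
$$

Thus $\Delta\prec KR\prec R$.

*Step 2: a triangular sketch.* Rotating $S$ on the right does not change $Q$. By the Bartlett decomposition [12], we may take its first $r$ rows to be lower triangular, with diagonal entries $\ell_j\sim\chi_{p-j+1}$. All other nonzero entries of $S$ are standard normal, and all entries are independent.

Process the columns from last to first in (A.2), and put $j_0=\min\{r+1,p\}$. For $j\le j_0$, the state after columns $p,\dots,j$ has the form

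$$
\big(u_j,\ \operatorname{diag}(h_1,\dots,h_{j-1})\oplus G_j\big).
$$

Here $u_j$ is supported on coordinates at least $j$, and $\|G_j\|\le h_j$. Also $\operatorname{tr}G_{j_0}\le2$.

For $j\le r$, write the nonzero part of column $j$ as $(\ell_j,w)$, and put $d=w^\top G_{j+1}w$. From (A.2),

$$
\|u_j\|\ge\frac{h_j\ell_j|w^\top u_{j+1}|}{h_j\ell_j^2+d},\qquad\operatorname{tr}G_j\le\operatorname{tr}G_{j+1}+\frac d{\ell_j^2}. \tag{A.6}
$$

When $j=r=p$, we take $u_{p+1}=g$ and $G_{p+1}=\operatorname{diag}(h_{p+1},\dots,h_n)$.

We claim that $R\prec\|u_{j_0}\|^2$. If $r<p$, then $\|g-u_{j_0}\|^2\le h_*\Delta$. By (A.4), $\|u_{j_0}\|\ge\|g\|/2$ with probability at least $1/2$, which proves the claim.

If $r=p$, realize $R$ as $(w^\top g)^2/(h_p\ell_p^2+d)$. On the event $E=\{d\le h_p,\ \ell_p\le1\}$, shift $\ell_p$ to $\ell_p+\sqrt{d/h_p}$. Given $w$, this translation lowers the density by a factor of at most $e^2$. By (A.6), the shifted value of $\|u_p\|^2$ is at least $h_pR/8$. Hence $R1_E\prec\|u_p\|^2$.

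Off $E$, we have $R\le(w^\top g)^2/h_p\prec\|g\|^2$. Finally, (A.6) gives $\|u_p\|\gtrsim\|g\|$ on the event

$$
1\le\ell_p\le2,\qquad d\le10,\qquad|w^\top g|\ge\|g\|, \tag{A.7}
$$

whose probability is bounded below by an absolute constant. The claim follows.

*Step 3: producing the factor $\Phi$.* Condition on columns $j_0,\dots,p$. Fix $t\in[1,\bar h_{j_1}]$ and put $t_j=\min\{t,\bar h_j\}$. Note that $1\le t_j\le2$ for $j_0\le j\le p$.

For the at most three indices $j=j_0-1,\dots,j_1$, require

$$
1\le\ell_j^2\,t_j/t_{j+1}\le2,\qquad d\le10\operatorname{tr}G_{j+1},\qquad|w^\top u_{j+1}|\ge\|u_{j+1}\| .
$$

The conditional probability at index $j$ is $\gtrsim(t_{j+1}/t_j)^{(p-j+1)/2}$. All the requirements therefore hold with probability

$$
\gtrsim\prod_{j=j_1}^{p-1}(t_{j+1}/t_j)^{(p-j+1)/2}=\Theta(t).
$$

On this event, induction in (A.6) gives $\operatorname{tr}G_j\lesssim t_j$. Since $h_j\gtrsim t_j$, it also gives $d\lesssim h_j\ell_j^2$, and so $\|u_j\|^2\gtrsim(t_j/t_{j+1})\|u_{j+1}\|^2$. With $j_2=\min\{j_0,j_1\}$, we obtain

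$$
\|u_{j_2}\|^2\gtrsim t\,\|u_{j_0}\|^2 .
$$

If there are no such indices, this holds because $t\le2$.

If $j_2=1$, then $u_{j_2}=g^+$. Otherwise write the remaining columns as $\binom\Lambda Y$, where $\Lambda$ is square of order $j_2-1\le p-4$. The inverse Wishart mean [12] gives $\mathbb E\|\Lambda^{-1}\|_F^2=(j_2-1)/(p-j_2)\le p$. With $u=u_{j_2}$ and $G=G_{j_2}$, there is a vector $x$ such that

$$
g^+=\big(-\operatorname{diag}(h_1,\dots,h_{j_2-1})\Lambda x,\ \ u-GYx\big).
$$

The first block gives $\|x\|\le\|\Lambda^{-1}\|\|g^+\|/h_{j_2}$. Taking the inner product of the second block with $u$ gives

$$
\|u\|^2\le\|g^+\|\Big(\|u\|+\|\Lambda^{-1}\|\,\|Y^\top Gu\|/h_{j_2}\Big).
$$

Conditionally on the processed columns, $\mathbb E\|Y^\top Gu\|^2\le ph_{j_2}^2\|u\|^2$. Thus $\|g^+\|\gtrsim\|u\|$ with conditional probability at least $1/2$.

By (R2), we have proved $\min\{\Phi,\bar h_{j_1}\}\|u_{j_0}\|^2\prec a^+$. If $j_1=1$, the minimum is $\Phi$. Otherwise $\Theta(t)$ is proportional to $t^{-5/2}$ beyond $\bar h_{j_1}$, and (R1) gives $\Phi\prec\min\{\Phi,\bar h_{j_1}\}$. Together with Step 2, this yields $\Phi R\prec a^+$. $\square$

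### A.4. Proof of Lemma 4.1(c)

Sections A.2 and A.3 give $\Phi D\prec\Phi R\prec a^+\prec\Phi D$. By (A.5), it suffices to prove $\mathbb E\Psi(\theta R)\lesssim\theta^{1/4}\mathbb E\Psi(R)$ when $\|g\|\le1$. We first show that

$$
\mathbb P(R>K)\lesssim K^{-1/2}\,\mathbb E\psi(R),\qquad K\ge1. \tag{A.8}
$$

If $r<p$, the left side is zero. If $r=p$, use the realization of $R$ from Step 2 of Section A.3, and put $X=(w^\top g)^2$. Then

$$
\mathbb P(R>K\mid w)=\mathbb P\big(\ell_p^2<(X/K-d)/h_p\mid w\big).
$$

Recall that $h_p\gtrsim1$, and that $\mathbb P(\ell_p^2<t)$ is within absolute constant factors of $\min\{1,\sqrt t\}$. If $X\le1$, the displayed probability is $\lesssim K^{-1/2}\mathbb P(R>1\mid w)$, because $X/K-d\le(X-d)/K$. If $X>1$, it is $\lesssim K^{-1/2}X^2$. On the event (A.7) we have $R\gtrsim\|g\|^2$, so $\mathbb EX^2=3\|g\|^4\lesssim\mathbb E\psi(R)$. This proves (A.8).

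Since $f(x)/x$ is nondecreasing, $\Psi(\theta R)\le\theta^{1/2}\Psi(R)$ whenever $R\le\theta^{-1/2}$. Using (A.8) and $\psi\le\Psi$, we conclude that

$$
\mathbb E\Psi(\theta R)\le\theta^{1/2}\,\mathbb E\Psi(R)+\mathbb P(R>\theta^{-1/2})\lesssim\theta^{1/4}\,\mathbb E\Psi(R).\qquad\square
$$
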